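# Completeness Results for Interval-Based Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an interval-based qualitative probabilistic network, the influence computed for a node depends on the order in which parallel influences are added. Kwisthout and Tel proved that it is NP-hard to decide whether some ordering gives a strict subset of $[-1,1]$, and left membership of NP open. We determine the complexity of this problem for an observed node without parents, which is the setting of their reduction. If every node uses one order, as in that reduction, the problem is NP-complete. If every occurrence of a node in the evaluated formula may use its own order, it is PSPACE-complete. Both results hold for networks of treewidth two with only five different arc intervals. For one order per node, we also classify all finite sets of permitted rational arc intervals. The problem is NP-complete if the set contains a strictly negative interval and an interval of positive width, possibly the same one. Otherwise it is polynomial, with an empty result counted as a strict subset. Finally, if results are rounded outwards to multiples of $1/k$, for any fixed integer $k\ge1$, the first version stays NP-complete and the second becomes polynomial.

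## 1 Introduction

Qualitative probabilistic networks [13], or QPNs, replace the conditional probabilities of a probabilistic network by signs. Inference, which is NP-hard for numerical networks [2], can then be done in polynomial time [4], but opposite signs cannot be weighed against each other. Renooij and Van der Gaag therefore added strengths to the signs [9], and later replaced the signs by intervals [10]. Their interval addition is not associative, so some ways of evaluating a network are more informative than others.

Kwisthout and Tel [7] proved that it is NP-hard to decide whether any ordering of the additions is informative. They showed that this remains so when endpoints are rounded to multiples of $\frac14$. They left membership of NP open, because a formula describing the evaluation can be exponentially long. They also suggested that bounded treewidth might permit efficient algorithms, and asked where the border between easy and hard enhancements lies. We know of no later improvement of their bounds. Related hardness results concern different problems, such as exact inference over all distributions compatible with a semi-qualitative network [1] and the best order for a floating-point sum [6].

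Two notions of ordering can be read from [7]. The reduction there gives every node one order, and passes the resulting interval to all children. A formula, as considered there for a certificate, can bracket different occurrences of a node differently. We treat both notions, for an observed node without parents. The first gives an NP-complete problem. The second gives a PSPACE-complete problem, which has no polynomial certificates unless NP = PSPACE. Both are hard at treewidth two.

We define the two problems in Section 2 and prove these results in Section 3. In Section 4 we determine which finite sets of arc intervals make the first problem hard; a single interval such as $[-1,-\frac12]$, placed on every arc, is enough. In Section 5 we treat rounding to every fixed uniform grid. Section 6 concludes.

## 2 Interval-based QPNs

An *interval network* is a directed acyclic graph, without parallel arcs, in which every arc $(u,v)$ has a *label* $F(u,v)$. A label is a non-empty closed subinterval of $[-1,1]$ with rational endpoints, written in binary. It bounds the change in the probability of $v$ caused by a change of $u$. We write $\langle x\rangle$ for $[x,x]$. Influences are combined in series and in parallel by the operators of [10]:

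$$X\otimes X'=\{xx' : x\in X,\ x'\in X'\},\qquad X\oplus X'=(X+X')\cap[-1,1].$$

Both operators are commutative and monotone under inclusion, and $\otimes$ is associative. An empty argument gives an empty result. As in [7], we study this calculus itself, and do not require that some distribution realises the labels.

One node $I$ is observed and has value $\langle1\rangle$. We ask for its influence on another node $Y$. Labels do not determine the strength of an influence against the direction of an arc. **Throughout, we assume that $I$ has no parents**, as in the reduction of [7]. The active trails from $I$ are then the directed paths. We assume that there is such a path to $Y$, and discard all nodes that are not on one.

### 2.1 Orderings

If the parents $u_1,\dots,u_d$ of $v$ have values $X_1,\dots,X_d$, we call the intervals $X_i\otimes F(u_i,v)$ the *terms* at $v$. An *order* at $v$ is a binary tree whose leaves are the arcs into $v$. It prescribes how the terms are added with $\oplus$.

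**Definition 1.** *A* node ordering *selects one order at each node other than $I$. It gives every node one value, computed in topological order.*

*A* formula ordering *for $v\ne I$ consists of an order at $v$ and, independently for each parent, a formula ordering for that parent. Nothing is chosen for $I$. We write $\mathrm{Val}(v)$ for the set of values of $v$ under formula orderings.*

Thus a formula ordering brackets the expression obtained by substituting, recursively, the expressions for the parents. If every node other than $I$ has at most one child, the two notions coincide.

**Example 2.** For $0\le e\le1$, let $D_e$ be a node with terms $[e,1]$, $[-e,e]$ and $[-1,-e]$. Adding the first, second or third term last gives, respectively,

$$[-1+e,1],\qquad[-1,1],\qquad[-1,1-e].$$

For $e=\frac12$ this is the variable gadget of [7]. Suppose that two paths from $D_{1/2}$, with label products $\langle\frac12\rangle$ and $\langle-\frac12\rangle$, supply the terms of a node $w$. Every node ordering gives $w$ a value that is symmetric around zero. A formula ordering can use $[-1,\frac12]$ on the first path and $[-\frac12,1]$ on the second, and obtain $[-1,\frac12]$.

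### 2.2 Problem definition

The problem iPieqnetd of [7] now has two versions.

**Node-iPieqnetd** (respectively, **Formula-iPieqnetd**)

**Instance:** An interval network, an observed node $I$ without parents, and a node $Y\ne I$.

**Question:** Does some node ordering (respectively, formula ordering) give $Y$ a value that is a strict subset of $[-1,1]$?

We take the question literally, so an empty value counts as a strict subset. One may prefer to regard it as a modelling error. Call a network *conflict-free* if no ordering of the kind considered produces an empty value. All networks in our reductions are conflict-free, so the hardness results do not depend on this convention.

## 3 Complexity of the problems

We reduce from the evaluation of quantified Boolean formulas

$$\Phi=Q_1x_1\cdots Q_nx_n\,\varphi,$$

where $n\ge1$ and $\varphi$ is a conjunction of $m$ clauses with three literals each. This problem is PSPACE-complete [12]. If all quantifiers are existential, it is the NP-complete problem 3SAT.

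We first translate $\Phi$ into a program that acts on a set of integers. A network then simulates the program. The centre of an interval holds an integer, and a failed test makes the interval wider in a way that later steps cannot undo.

### 3.1 Programs on sets of integers

Let $\beta=2^n$. A *program* starts with $S=\{0\}$ and applies steps of three kinds:

- *Add:* replace $S$ by $S+\{c,c'\}$, for integers $c\le c'$.
- *Pair:* replace $S$ by $\{\beta s+\beta^2s' : s,s'\in S\}$.
- *Test:* replace $S$ by $S\cap[0,r]$, for an integer $r\ge0$.

The following lemma uses familiar ideas. Clauses are encoded as in the textbook reduction to Subset Sum [3]. Similar PSPACE-hardness results are known for circuits over sets of numbers with union, intersection and addition [8], and for branching systems with one counter [5].

**Lemma 3.** *From $\Phi$ one can compute, in polynomial time, a program that ends with $\{0\}$ if $\Phi$ is true and with $\emptyset$ otherwise. It has no Pair steps if all quantifiers are existential.*

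**Proof.** Encode an assignment to $x_1,\dots,x_i$ by $\sum_{j\le i}2^{j-1}x_j$. Let $T_i$ be the set of codes of the assignments that make $Q_{i+1}x_{i+1}\cdots Q_nx_n\,\varphi$ true. We compute $T_n,T_{n-1},\dots,T_0$ in turn. Note that the set of values of an integer affine function of $k$ bits can be added to $S$ by $k+1$ Add steps.

Let $y$ be the code of $x_1,\dots,x_n$, and let $t_j$ be the number of true literals in clause $j$. Both are affine in the $x_i$. With further bits $z_j,z'_j$, add the values of

$$y+\beta\sum_{j=1}^m4^{j-1}(t_j-1-z_j-z'_j)$$

to $\{0\}$, and test with $r=\beta-1$. As $0\le y<\beta$, a value passes exactly when the sum over $j$ is zero. Each bracket lies between $-3$ and $2$, so this happens exactly when all brackets are zero. Suitable $z_j,z'_j$ exist if and only if all $t_j\ge1$. The result is $T_n$.

Now let $S=T_i$. If $Q_i$ is existential, adding $\{-2^{i-1},0\}$ and testing with $r=2^{i-1}-1$ gives $T_{i-1}$.

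If $Q_i$ is universal, apply Pair. Then add the values of $y-\beta y-\beta^2(y+2^{i-1})$, where $y$ ranges over the numbers with $i-1$ bits. This gives the numbers

$$y+\beta(s-y)+\beta^2(s'-y-2^{i-1}),\qquad s,s'\in T_i,\quad 0\le y<2^{i-1}.$$

Test with $r=2^{i-1}-1$. A number that passes is congruent to $y$ modulo $\beta$, and hence equals $y$. Since $|s-y|<\beta$, this forces $s=y$ and $s'=y+2^{i-1}$. Conversely, these choices pass. So $y$ remains exactly when both of its extensions are in $T_i$, and the result is $T_{i-1}$.

There are $O(n^2+m)$ steps, with constants of $O(n+m)$ bits. □

**Example 4.** Let $\Phi=\forall x_1\exists x_2\,(x_1\vee x_2\vee x_2)\wedge(\neg x_1\vee\neg x_2\vee\neg x_2)$. Then $\beta=4$, $T_2=\{1,2\}$ and $T_1=\{0,1\}$. Pair gives $\{0,4,16,20\}$. Adding $-16$ and testing with $r=0$ leaves $T_0=\{0\}$.

### 3.2 Construction of the network

We use only the labels in

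$$\Gamma_0=\{\langle1\rangle,\ \langle-1\rangle,\ \langle\tfrac12\rangle,\ [0,1],\ [-1,1]\}.$$

For distinct nodes $u,v$, let $\mathrm{avg}(u,v)$ be a new node with arcs labelled $\langle\frac12\rangle$ from $u$ and $v$. Its values are the intervals $\frac12(X+X')$ with $X\in\mathrm{Val}(u)$ and $X'\in\mathrm{Val}(v)$. Such a sum lies in $[-1,1]$, so it is never truncated.

A number is *dyadic* if its denominator is a power of two. For an interval $J\subseteq[-1,1]$ with dyadic endpoints, we build a node $\mathrm{const}(J)$ whose only value is $J$:

- For $\langle\pm1\rangle$, take a child of $I$ with that label.
- For $\langle0\rangle$, take $\mathrm{avg}(\mathrm{const}\langle1\rangle,\mathrm{const}\langle-1\rangle)$.
- For $\langle x\rangle$, where $0<|x|<1$ and $x$ has sign $\sigma$, take $\mathrm{avg}(\mathrm{const}\langle\sigma\rangle,\mathrm{const}\langle2x-\sigma\rangle)$. Each step of this recursion halves the denominator.
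- For $[c-w,c+w]$ with $w>0$, take a node with an arc $\langle1\rangle$ from $\mathrm{const}\langle c\rangle$ and an arc $[-1,1]$ from $\mathrm{const}\langle w\rangle$.

The size is linear in the bit length of $J$. Every use of const creates a fresh copy, which shares only $I$ with the rest of the network. For dyadic $e$, three constants and three arcs labelled $\langle1\rangle$ give the node $D_e$ of Example 2.

**Definition 5.** *A node $v$* represents *a set $S$ of integers with* scale *$\delta>0$ and* radius *$\rho$ if all intervals in $\mathrm{Val}(v)$ are non-empty and have width at least $2\rho$, and those of width exactly $2\rho$ are precisely*

$$[\delta s-\rho,\ \delta s+\rho],\qquad s\in S.$$

Take the program of Lemma 3. Let $M\ge1$ be the least power of two that bounds all its parameters $|c|$, $|c'|$ and $r$. After each step we shall have a node that represents the current set, with dyadic $\delta$ and $\rho$ such that

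$$\delta M\le\tfrac14,\qquad \delta M\le\rho\le\tfrac12.\tag{1}$$

Initially, $\mathrm{const}([-\frac14,\frac14])$ represents $\{0\}$ with $\delta=1/(4M)$ and $\rho=\frac14$. Suppose now that $v$ represents $S$ with scale $\delta$ and radius $\rho$.

*The Add gadget.* Put $e=2\delta(c'-c)$. By (1), we have $0\le e\le1$ and $|\delta(c+c')|\le\frac12$. The narrowest values of $D_e$ have centres $\pm e/2$ and width $2-e$. Hence

$$w=\mathrm{avg}\bigl(D_e,\mathrm{const}\langle\delta(c+c')\rangle\bigr)$$

represents $\{c,c'\}$ with scale $\delta$ and radius $\frac12-\frac e4$. Centres and widths are averaged by avg. So $\mathrm{avg}(v,w)$ represents $S+\{c,c'\}$ with scale $\delta/2$ and radius $\frac12(\rho+\frac12-\frac e4)$.

*The Pair gadget.* Attach to $v$ a path of $n$ arcs labelled $\langle\frac12\rangle$, ending in $v'$. The values of $\mathrm{avg}(v,v')$ are

$$\frac1{2\beta}X+\frac12X',\qquad X,X'\in\mathrm{Val}(v).$$

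Here $X$ and $X'$ are independent, because we use formula orderings. The width is at least $\rho(1+1/\beta)$, with equality exactly when $X$ and $X'$ both have width $2\rho$. If their centres are $\delta s$ and $\delta s'$, the new centre is $\frac{\delta}{2\beta^2}(\beta s+\beta^2s')$. So the node represents the result of Pair, with scale $\delta/(2\beta^2)$ and radius $\frac\rho2(1+1/\beta)$.

*The Test gadget.* Let $\theta\in[-1,1]$ be dyadic. Give $\mathrm{avg}(v,\mathrm{const}\langle-\theta\rangle)$ a child $w$ along an arc labelled $[0,1]$, and put

$$H(v,\theta)=\mathrm{avg}(w,\mathrm{const}\langle\theta/2\rangle).$$

Multiplying an interval by $[0,1]$ extends it just enough to contain zero. Therefore $H(v,\theta)$ turns a value $X$ of $v$ into $\frac14\mathrm{conv}(X\cup\{\theta\})$. The convex hull has width at least $2\rho$, with equality exactly when $X$ has width $2\rho$ and contains $\theta$. So $H(v,\theta)$ represents $\{s\in S:|\delta s-\theta|\le\rho\}$, with scale $\delta/4$ and radius $\rho/4$.

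It follows that $H\bigl(H(v,\rho),(\delta r-\rho)/4\bigr)$ represents the set of $s\in S$ with

$$0\le\delta s\le2\rho\quad\text{and}\quad\delta r-2\rho\le\delta s\le\delta r.$$

Since $\delta r\le\rho$ by (1), this set is $S\cap[0,r]$. The scale is $\delta/16$ and the radius is $\rho/16$.

All three gadgets preserve (1). If $\delta$ and $\rho$ are multiples of $2^{-L}$ before a step, they are multiples of $2^{-L-2n-2}$ after it. All constants therefore have polynomial length.

*The output node.* Let $v$ represent the final set $T_0\subseteq\{0\}$, with radius $\rho$. If the longest path from $I$ to $v$ has $\ell$ arcs, then by induction all endpoints in $\mathrm{Val}(v)$ are multiples of $2^{-\ell}$. Let $\eta\le2^{-\ell}$ be the largest power of two of which $\rho$ is an integer multiple, and put $\kappa=1-\rho-\eta\ge0$. The node $Y$ gets an arc $[-1,1]$ from $v$ and an arc $\langle1\rangle$ from $\mathrm{const}([-\kappa,\kappa])$.

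### 3.3 Hardness proof

A network is *series-parallel* if it can be built from single arcs by series and parallel composition, with terminals $I$ and $Y$. Its underlying undirected graph then has treewidth at most two.

**Theorem 6.** *Formula-iPieqnetd is PSPACE-hard and Node-iPieqnetd is NP-hard, even for conflict-free series-parallel networks with in-degree at most three and labels in $\Gamma_0$. For Node-iPieqnetd one may also require that deleting $I$ leaves a tree.*

**Proof.** The network above is computed from $\Phi$ in polynomial time. Every sum in it is an average, a constant, a sum from Example 2, or the sum at $Y$, whose terms both contain zero. So it is conflict-free, and its in-degree is at most three.

The ancestors of each new node form a series-parallel network from $I$ to that node. Indeed, the Pair gadget appends an arc in parallel with a path. Every other node is obtained by extending one or more networks that share only $I$ by one arc each, and composing them in parallel.

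Let $X$ be a value of the final node $v$, and let $\mu=\max_{x\in X}|x|$. The resulting value of $Y$ is $[-\mu-\kappa,\mu+\kappa]\cap[-1,1]$. This is a strict subset of $[-1,1]$ if and only if $\mu<\rho+\eta$. As $\mu$ and $\rho$ are multiples of $\eta$, that is equivalent to $X\subseteq[-\rho,\rho]$. By Definition 5, such an $X$ exists exactly when $0\in T_0$, that is, when $\Phi$ is true. This proves PSPACE-hardness.

For an instance of 3SAT there are no Pair gadgets. Every node other than $I$ and $Y$ then has exactly one child. Node orderings and formula orderings coincide, and deleting $I$ leaves a tree. □

### 3.4 Membership of NP and PSPACE

**Theorem 7.** *Node-iPieqnetd is NP-complete, and Formula-iPieqnetd is PSPACE-complete.*

**Proof.** For each arc, take the least common denominator of the endpoints of its label. Let $\Delta_v$ be the product of these numbers over all arcs that lie on a path from $I$ to $v$. An arc $(u,v)$ lies on no path from $I$ to $u$. By induction, every endpoint of a term or partial sum at $v$ is therefore a multiple of $1/\Delta_v$. All endpoints lie in $[-1,1]$, so they have polynomial length under either kind of ordering.

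A node ordering has polynomial size and can thus be evaluated in polynomial time. It is a certificate for Node-iPieqnetd.

For formula orderings, evaluate $v$ nondeterministically: evaluate each parent by a fresh recursive call, guess an order, and add the terms. The recursion depth is at most the number of nodes, and each call stores one order and polynomially many intervals. Nondeterministic polynomial space equals PSPACE by Savitch's theorem [11].

Hardness is Theorem 6. □

Both procedures work equally well if empty results are to be rejected.

## 4 Restricted sets of labels

We now fix an arbitrary finite set $\Gamma$ of labels, and consider Node-iPieqnetd on networks that use only these labels. The graph is unrestricted. A label is *strictly negative* if its upper endpoint is below zero.

### 4.1 Sums that have a best order

For real numbers $l_1,\dots,l_d$, define

$$\mathrm{pos}=\sum_i\max(l_i,0),\qquad h=\mathrm{pos}+\max\Bigl(-1,\sum_i\min(l_i,0)\Bigr).$$

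Both functions are non-decreasing and 1-Lipschitz in each argument. The *greedy order* adds terms one at a time, starting with those whose lower endpoint is at most zero.

**Lemma 8.** *Consider terms $[l_i,u_i]$ with all $u_i\ge0$. If $\mathrm{pos}>1$, some order gives the empty set. If $\mathrm{pos}\le1$, every order gives a non-empty interval $[l,\min(1,\sum_iu_i)]$ with $l\le h$, and the greedy order gives $l=h$.*

**Proof.** If $\mathrm{pos}>1$, start with the terms that have $l_i>0$.

Let $\mathrm{pos}\le1$. For $x,y\le0$ we have $\max(-1,x)+\max(-1,y)\le\max(-1,x+y)$. Hence $h(T)+h(T')\le h(T\cup T')$ for disjoint sets of terms $T,T'$. Also, $-1\le h(T)\le1$ for all $T$. By induction on the order, the partial sum of a set $T$ is non-empty, has lower endpoint at most $h(T)$, and has upper endpoint $\min(1,\sum_{i\in T}u_i)$. The greedy order first reaches the lower endpoint $\max(-1,\sum_i\min(l_i,0))$, and then raises it by $\mathrm{pos}$. □

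We use the lemma as follows. Fix the values in some initial part of a network, and evaluate all other nodes greedily. Suppose that every sum met has non-negative upper endpoints and $\mathrm{pos}\le1$. Then

> (∗) every choice of orders at these other nodes gives each of them a value that contains its greedy value.

This follows by induction in topological order. By monotonicity, the value at a node contains the result of applying the same order to the greedy terms. By Lemma 8, that result contains the greedy value.

### 4.2 Construction for an arbitrary label set

Suppose that $\Gamma$ contains a label $N=[-q,-p]$ with $0<p\le q\le1$, and a label $W$ of positive width. We allow $W=N$. A path with fresh interior nodes acts as an arc labelled with the product of its labels. All connections below are such paths, of length at least two, so no parallel arcs arise. Powers of labels refer to $\otimes$. Put

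$$P=N^2=[a,b],\qquad a=p^2,\quad b=q^2.$$

A *constant term* is supplied by a path from $I$. A *term from $v$* is supplied by a path from $v$ labelled $P$. If $v$ has value $[l,u]$ with $u\ge0$, this term is $[g(l),bu]$, where $g(l)=\min(al,bl)$. The function $g$ is increasing and 1-Lipschitz.

*Wide terms.* We first build a node $Z$ whose only value has zero in its interior. There are three cases.

- If $p<q$, add the constant terms $P^k$ and $P^k\otimes N$. The sum $[p^{2k}-q^{2k+1},\,q^{2k}-p^{2k+1}]$ is as required for large $k$.
- If $p=q=1$, add $W\otimes P=W$ and $W\otimes N=-W$.
- If $p=q<1$, take a constant term $W\otimes P^k=[w,w']\subseteq[-\frac14,\frac14]$ with $k\ge1$. If $w<0<w'$, we are done. If $w\ge0$, choose an odd $j\ge3$ with $p^j<w'-w$, and add the least number of terms $N^j=\langle-p^j\rangle$ that makes the lower endpoint negative. Their total magnitude is below $w'$, so the upper endpoint stays positive and no order causes truncation. If $w'\le0$, proceed symmetrically with even $j$.

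A node with sufficiently many terms from $Z$ has value $[-1,1]$ in every order. A term from that node equals $[-b,b]$; we call it *wide*. Fix an integer $t$ with $tb>1$.

*The variable gadget.* This is a node $V$ with the constant terms $P$ and $N^3$, and $t$ wide terms. A term is *last* in an order if it is a child of the root.

**Lemma 9.** *Every order gives $V$ a non-empty value $[l,u]$ with $l\le-1+p^2$ and $u\ge1-p^3$. The first bound is attained exactly when $P$ is last, and the second exactly when $N^3$ is last.*

**Proof.** All terms except $P$ have a negative lower endpoint, and all terms except $N^3$ have a positive upper endpoint. Thus lower endpoints never exceed $p^2\le1$, upper endpoints are never below $-p^3\ge-1$, and no partial sum is empty.

Follow the path from the leaf $P$ to the root. Let $l_1,\dots,l_k<0$ be the lower endpoints of the partial sums added along it. Then

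$$l=\max(-1,\ p^2+l_1+\dots+l_k).$$

Either some $l_i$ equals $-1$, or none of these partial sums was truncated at its lower end, in which case $\sum_il_i\le-tb<-1$. Hence $\sum_il_i\le-1$, with equality exactly when $k=1$. The argument for $u$ is symmetric. □

Each variable $x$ of a 3SAT instance gets its own gadget. The *literal terms* of $x$ and $\neg x$ are supplied by paths from it labelled $P$ and $N^3$. Both contain zero, and their lower endpoints are $bl$ and $-q^3u$. The largest possible values of these endpoints are $-\tau_x$ and $-\tau_{\neg x}$, where

$$\tau_x=b(1-p^2),\qquad\tau_{\neg x}=q^3(1-p^3).$$

We say that a literal $\lambda$ *holds* if its term has lower endpoint $-\tau_\lambda$. By Lemma 9, either of $x$ and $\neg x$ can be made to hold. They never hold together, since $V$ has more than two terms.

The gadget has finitely many orders. So there is a constant $\gamma\in(0,1]$, depending only on $\Gamma$, such that a literal $\lambda$ that does not hold has lower endpoint at most $-\tau_\lambda-\gamma$. If $p=1$, all endpoints at $V$ are integers, and we take $\gamma=1$.

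*Offsets.* All terms in the rest of the construction have non-negative upper endpoints. Let $0<\varepsilon\le1$. An *offset* for a rational $\tau\in[-1,1]$ is a group of terms, independent of the variable gadgets, whose greedy lower endpoints all have the same sign and have their sum in $[\tau-\varepsilon,\tau]$. In $\mathrm{pos}$ and $h$, such a group acts as one argument equal to this sum.

If $p=1$, we need only $\tau=-1,0,1$. For these we take a wide term, no term, and the constant term $P$, respectively.

If $p<1$, let $\sigma=a^j$ be the largest power of $a$ that is at most $\varepsilon/2$. Then $\sigma>a\varepsilon/2$. For $\tau\ge0$, take $\lfloor\tau/\sigma\rfloor$ constant terms $P^j$. For $\tau<0$, first build a node with $t$ wide terms and $\lfloor1/\sigma\rfloor-1$ constant terms $P^j$. It has $\mathrm{pos}\le1$, and its greedy lower endpoint lies in $(-2\sigma,-\sigma]$. A term from it has greedy lower endpoint $-\nu$ with $b\sigma\le\nu<\varepsilon$. Take $\lceil|\tau|/\nu\rceil$ such terms. In all cases the offset can be built in time polynomial in $1/\varepsilon$.

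*The clauses.* Let the 3SAT instance have $m$ clauses. By repeating clauses we may assume $m\ge2/b^3$. Split each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ into the three conjunctions

$$\lambda_1,\qquad\neg\lambda_1\wedge\lambda_2,\qquad\neg\lambda_1\wedge\neg\lambda_2\wedge\lambda_3.$$

A conjunction *holds* if all its literals hold, and a clause *holds* if one of its conjunctions does. At most one conjunction of a clause can hold. All clauses can be made to hold simultaneously if and only if the instance is satisfiable.

Put $\gamma'=ab^2\gamma$ and $\varepsilon=b\gamma'/(16m+2)$. We add the following nodes, for all literals $\lambda$, conjunctions $K$ and clauses $j$.

| Node | Terms besides the offset | Offset | Ideal lower endpoint |
|---|---|---|---|
| $L_\lambda$ | the literal term of $\lambda$ | $\tau_\lambda$ | $0$ if $\lambda$ holds, otherwise at most $-\gamma$ |
| $A_K$ | from $L_\lambda$, for each $\lambda$ in $K$ | $-1+b\gamma$ | $-1+b\gamma$ if $K$ holds, otherwise $-1$ |
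| $B_K$ | from $A_K$ | $b$ | $b^2\gamma$ if $K$ holds, otherwise $0$ |
| $C_j$ | from the three $B_K$ of clause $j$ | $-\gamma'$ | $0$ if clause $j$ holds, otherwise $-\gamma'$ |
| $Y$ | from every $C_j$ | $-1+b\gamma'$ | $-1+b\gamma'$ if all clauses hold, otherwise $-1$ |

The last column is obtained, row by row, by applying $g$ and $h$ as if all offsets were exact. In this ideal computation, $\mathrm{pos}\le1$ in every row. For $p=1$ the five offsets are $0,0,1,-1,0$, so they are available.

### 4.3 Dichotomy proof

**Theorem 10.** *Let $\Gamma$ be a finite set of labels.*

1. *If $\Gamma$ contains a strictly negative label and a label of positive width, possibly the same one, then Node-iPieqnetd with labels in $\Gamma$ is NP-complete. Hardness holds for conflict-free networks.*
2. *Otherwise the problem is solvable in polynomial time, with an empty value counted as a strict subset.*

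**Proof.** For the first part, membership follows from Theorem 7. Since $\Gamma$ is fixed, $1/\varepsilon=O(m)$, and the network above is built in polynomial time.

Fix the orders in the variable gadgets, and evaluate the offsets and the nodes of the table greedily. The offsets are approximated from below, and $g$, $h$ and $\mathrm{pos}$ are monotone. By induction, $\mathrm{pos}\le1$ at each of these nodes, and each lower endpoint is at most its ideal value. By (∗), no choice of the remaining orders gives an empty value. So the network is conflict-free.

By the Lipschitz bounds, the lower endpoints in the five rows fall short of their ideal values by at most

$$\varepsilon,\quad4\varepsilon,\quad5\varepsilon,\quad16\varepsilon,\quad(16m+1)\varepsilon.$$

The last amount is smaller than $b\gamma'$. Hence the greedy lower endpoint of $Y$ exceeds $-1$ if and only if all clauses hold.

The offset at $B_K$ gives that node an upper endpoint of at least $b-\varepsilon\ge b/2$. So every $C_j$ has upper endpoint at least $b^2/2$, and its term at $Y$ has upper endpoint at least $b^3/2$. As $m\ge2/b^3$, the greedy upper endpoint of $Y$ is $1$.

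By (∗), the remaining orders can therefore be chosen to give $Y$ a value other than $[-1,1]$ exactly when all clauses hold. Some choice in the variable gadgets achieves this exactly when the 3SAT instance is satisfiable.

For the second part, suppose first that all labels have width zero. Every value is then a point or empty, and the answer is always yes. Suppose next that no label is strictly negative. Both operators preserve non-negative upper endpoints, so Lemma 8 applies at every node. Evaluate the network greedily. If $\mathrm{pos}>1$ at some node, an empty value can be produced there. It propagates to $Y$, and the answer is yes. Otherwise, by (∗), the answer is yes exactly when the greedy value of $Y$ differs from $[-1,1]$. □

In particular, the problem is NP-complete when all arcs carry the same label $[x,y]$, for any fixed rationals $-1\le x<y<0$. On conflict-free networks, both parts of the theorem are independent of the convention for empty values.

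## 5 Operator variants

For an integer $k\ge1$, the relaxation scheme $R_{1/k}$ replaces every non-empty outcome $[x,y]$ of $\oplus$ or $\otimes$ by

$$\bigl[\lfloor kx\rfloor/k,\ \lceil ky\rceil/k\bigr].$$

Kwisthout and Tel [7] proved NP-hardness for $k=4$, using node orderings. Even the coarsest of these schemes is hard for node orderings, whereas each of them is easy for formula orderings.

**Theorem 11.** *For every fixed integer $k\ge1$, under the scheme $R_{1/k}$, Node-iPieqnetd is NP-complete and Formula-iPieqnetd is solvable in polynomial time.*

**Proof.** Apply Theorem 10 to $\Gamma=\{\langle-1\rangle,[-1,1]\}$. All endpoints that occur in such networks are integers, so $R_{1/k}$ changes nothing. This gives NP-hardness. A node ordering is again a certificate.

For formula orderings, every term and partial sum belongs to a set of constant size $c$, consisting of the grid intervals and $\emptyset$. We compute $\mathrm{Val}(v)$ in topological order. If $v$ has $d$ parents, there are at most $(d+1)^c$ multisets of at most $d$ such intervals. In order of increasing size, compute the possible sums of each non-empty multiset by trying all its splits into two non-empty parts. Then process the parents one at a time, listing the multisets obtainable by selecting one possible term from each. The union of the possible sums of the resulting multisets of size $d$ is $\mathrm{Val}(v)$. All this takes polynomial time. □

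## 6 Conclusion

For an observed node without parents, deciding whether an interval network has an informative evaluation is NP-complete with one order per node, and PSPACE-complete with one order per occurrence of a node. With exact arithmetic, both results hold at treewidth two. Bounded treewidth alone therefore does not give a polynomial algorithm unless P = NP. With one order per node, a strictly negative label and a label of positive width suffice for hardness. If either is missing, conflict-free networks are easy.

Our upper bounds do not cover propagation against the direction of arcs. Nor have we analysed the enhanced sign operators of [9], or the message schedules of the algorithm in [10], which repeatedly sends on accumulated intervals. It also remains open which finite label sets make the formula version PSPACE-complete.
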